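# Optimal Sparse Tensor Product Quadrature for Nested Integrals with Singular Linking Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective functions of Maximum Likelihood (ML) and Generalized Method of Moments (GMM) estimators are often double integrals separated by a linking function. Gilch, Griebel and Oettershagen analyzed sparse tensor product quadrature for such integrals when this function is Hölder continuous. That assumption excludes the links $\log t$ and $1/t$ of the two estimators unless the inner integral stays away from zero.

We construct an adaptive sparse tensor product rule that also admits jumps, logarithmic singularities and poles, together with an arbitrary outer measure. We determine its order of convergence for integrands of mixed Sobolev regularity, in the deterministic and the randomized setting, and prove that no algorithm does better, up to logarithmic factors. For a correctly specified log-likelihood and regularity $r$ the order is $r+1/2$, with no lower bound on the choice probabilities. Rules with non-adaptive nodes can lose a full order.

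## 1. Introduction

Econometric models with unobserved variables are usually fitted by optimizing an objective function that has no closed form. For ML and GMM estimators, and for a fixed parameter, one has to compute

$$
\mathcal I(\varphi)=\int_{\Omega_1}F\big(z,g(z)\big)\,d\nu(z),\qquad g(z)=\int_{\Omega_2}\varphi(z,u)\,d\mu(u).\tag{1.1}
$$

Here $\nu$ is the distribution of the data, $\mu$ is that of the unobserved variable, and $F$ is the *linking function*. In a discrete choice model $g$ is a choice probability. The ML estimator has $F=\log t$, and the score equations lead to $F=w(z)/t$. We measure cost by the number $N$ of evaluations of $\varphi$, and call $\gamma$ the order of a method if its error is $O(N^{-\gamma})$ up to logarithms.

Gilch, Griebel and Oettershagen [13] combine an outer and an inner rule of orders $s_1$ and $s_2$ by the sparse grid construction [7]. For $\varphi\in H^{r_1}_{\rm mix}\otimes H^{r_2}_{\rm mix}$, their main theorem states the order $\min\{s_1,\alpha s_2\}$, where $s_i\le r_i$ for deterministic rules. It requires $F$ to lie in $H^{r_1}_{\rm mix}$ and to be $\alpha$-Hölder in $t$. In their ML and GMM examples they therefore assume $g\ge\delta>0$, and they note that this is hard to justify.

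Later higher-order methods also rely on a regular link or a regular outer integrand. Nested kernel quadrature [9] needs bounded derivatives of $F$. Multilevel randomized Quasi Monte Carlo [3] works with variation and boundary growth conditions. Median Quasi Monte Carlo [4] converges super-polynomially for analytic integrands and a Lipschitz link. It treats the logarithm in the expected information gain by an importance sampling step that smooths the outer integrand. Minimax lower bounds for nested integration are listed as an open problem in [8].

A second line of research treats singular links by simulation. Multilevel Monte Carlo [14, 18] handles the logarithm under moment conditions [16]. For indicator functions, one refines the inner approximation near the discontinuity [6, 12, 15, 17], and [22] decomposes convex links by the distance to their points of high curvature. These methods do not use smoothness in $z$, and their order is at most $1/2$. Surrogates that are refined or corrected near a level set are studied in [5, 10, 20].

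In this paper we replace Hölder continuity by two exponents. The link may behave like $t^{-\beta}$ near its singular set, where $\beta=0$ covers logarithms and jumps. The inner integral may come within distance $\eta$ of that set on a set of measure $O(\eta^\kappa)$. Put

$$
\alpha=\kappa-\beta>0,\qquad a=\min\{\alpha,1\},\qquad \gamma_0=\alpha\Big(r_1-\frac12+\frac1\kappa\Big),
$$

with $\gamma_0=\infty$ if $\kappa=0$. For every $r_1>1/2$, every finite measure $\nu$ on the unit cube and every inner rule of order $s_2$, we obtain the orders

$$
\gamma^{\rm det}=\min\{a r_1,\ a s_2,\ \gamma_0\},\qquad
\gamma^{\rm ran}=\min\Big\{a r_1+\frac12,\ a s_2,\ \gamma_0\Big\}.\tag{1.2}
$$

On $H^{r_1}_{\rm mix}\otimes H^{r_2}_{\rm mix}$ one can take $s_2=r_2$ in the first formula and $s_2=r_2+1/2$ in the second. We prove that both orders are then optimal for all values of the parameters.

Hölder links form the special case $\kappa=0$, $\beta=-\alpha$, for which no Sobolev regularity of $F$ is needed. The term $\gamma_0$ matters only for poles. It is the price of overlooking one narrow dip of $g$ towards zero.

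Several ingredients are borrowed: multilevel parametric integration [18], control variates and the method of lower bounds from [2], refinement near the singular set from the works above, and nested sets as in subset simulation [1]. The new element is a sparse grid that adapts to a given measure. We rebuild it alternately for conditioned and for randomly thinned versions of $\nu$.

Section 2 states the assumptions. Section 3 constructs the rule and proves the upper and lower bounds. Section 4 applies them to discrete choice models, and Section 5 concludes.

## 2. Setup

Let $\Omega_1=[0,1]^{d_1}$, let $\nu$ be a finite Borel measure on $\Omega_1$, and let $(\Omega_2,\mu)$ be a probability space. Write $\mathcal I_2 f=\int f\,d\mu$. Let $\mathcal H_2$ be a separable Hilbert space that is continuously embedded in $L_1(\mu)$. The space $H^r_{\rm mix}(\Omega_1)$ is the $d_1$-fold tensor product of $H^r(0,1)$. We abbreviate $r=r_1>1/2$ and $s=s_2>0$, and assume the following.

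**(I)** $\|\varphi\|_{H^r_{\rm mix}\otimes\mathcal H_2}\le B$, and $z\mapsto\varphi(z,\cdot)\in\mathcal H_2$ is the continuous representative.

**(II)** For some $t_2\ge0$ and every $n\ge1$ there is a deterministic or random quadrature rule $Q_n$ with at most $n$ nodes such that

$$
\mathbb E|\mathcal I_2f-Q_nf|\le Bn^{-s}(\log_2 2n)^{t_2}\|f\|_{\mathcal H_2}\qquad(f\in\mathcal H_2).
$$

**(III)** There is a Borel function $\rho:\Omega_1\times\mathbb R\to[0,1]$ that is 1-Lipschitz in $t$, and there are Borel functions $F_j$, $j\ge0$, with

$$
|F_j|\le B2^{j\beta},\qquad |F_j(z,t)-F_j(z,t')|\le B2^{j(\beta+1)}|t-t'|,\qquad F_j=0\ \text{ where }\rho>2^{-j},
$$

such that $F(z,g(z))=\sum_jF_j(z,g(z))$ for $\nu$-almost all $z$.

**(IV)** With $\rho_g(z)=\rho(z,g(z))$, we have $\nu(\rho_g\le\eta)\le K\eta^\kappa$ for $0<\eta\le1$, where $\kappa\ge0$ and $\kappa>\beta$.

Assumption (I) is the tensor product regularity of [13, Section 2]. Assumption (II) holds with $s=1/2$ for Monte Carlo on $L_2(\mu)$. On $H^{r_2}_{\rm mix}([0,1]^{d_2})$, $r_2>1/2$, it holds with $s=r_2$ for sparse grid rules. It holds with $s=r_2+1/2$ for Monte Carlo with a sparse grid control variate; see also the randomized Frolov rule [19].

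One should think of $\rho$ as the distance to the singular set, so that (IV) is a margin condition in the sense of [21]. We write $F^j=F_0+\dots+F_j$ for the link regularized at scale $2^{-j}$. After enlarging $B$, the following links satisfy (III).

* **Hölder links.** Let $F$ be bounded and $\alpha$-Hölder in $t$, uniformly in $z$, with $0<\alpha\le1$. Let $F^j(z,\cdot)$ be its piecewise linear interpolant on $2^{-j}\mathbb Z$. Then (III) and (IV) hold with $\rho=0$, $\beta=-\alpha$, $\kappa=0$ and $K=\nu(\Omega_1)$.
* **Logarithm and powers.** Let $f_0(t)=\log t$ and $f_\beta(t)=t^{-\beta}$ for $\beta\ne0$. Suppose $0\le g\le\bar t$ with $\bar t\ge1$. Take $F^j(t)=f_\beta(\min\{\bar t,\max\{t,2^{-j}\}\})$ and $\rho=\min\{1,t_+/2\}$. Then (IV) means $\nu(g\le\eta)=O(\eta^\kappa)$. A bounded measurable factor $w(z)$ may be included.
* **Jumps.** For $F=\mathbf 1_{\{t>0\}}$ take $F^j(t)=\min\{1,2^{j+1}t_+\}$, $\rho=\min\{1,|t|\}$ and $\beta=0$.

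The measure $\nu$ and the functions $\rho$ and $F^j$ are known, while $\varphi$ is accessible only through its values. Remark 4.2 discusses the remaining arithmetic.

Throughout, $L\ge2$ is the level and $M=2^L$. We write $X\lessapprox Y$ if $X\le CL^cY$. The constants $C$ and $c$ may depend on $d_1,r,s,t_2,\beta,\kappa,B$ and $\mathcal H_2$, but not on $L$, $K$, $\nu$ or $\varphi$.

## 3. Adaptive Sparse Tensor Product Quadrature

We first approximate $g$ with respect to a prescribed measure, and then build the quadrature rule from these approximations. The starting point is a standard hierarchical expansion. For $\mathbf j\in\mathbb N_0^{d_1}$, let $\mathcal R_{\mathbf j}$ be the partition of $\Omega_1$ into dyadic boxes with side lengths $2^{-j_1},\dots,2^{-j_{d_1}}$. The boxes are half-open, except at the upper boundary of the cube, and have volume $|R|=2^{-|\mathbf j|}$.

**Lemma 3.1** (Hierarchical expansion). *Let $q=\lceil r\rceil$. For each box $R$ and $1\le\iota\le q^{d_1}$ there are a function $b_{R,\iota}$ that vanishes outside $R$ and a fixed linear combination $\varphi_{R,\iota}\in\mathcal H_2$ of at most $(q+1)^{d_1}$ sections $\varphi(z,\cdot)$. The $b_{R,\iota}$ are uniformly bounded, and*

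$$
g=\sum_{\mathbf j}\sum_{R\in\mathcal R_{\mathbf j}}\sum_\iota \mathcal I_2(\varphi_{R,\iota})\,b_{R,\iota},\qquad
\sum_{R\in\mathcal R_{\mathbf j}}\sum_\iota\|\varphi_{R,\iota}\|_{\mathcal H_2}^2\le C2^{-(2r-1)|\mathbf j|}.\tag{3.1}
$$

*The term of level $\mathbf j$ has supremum norm at most $C2^{-(r-1/2)|\mathbf j|}$.*

*Proof.* Let first $d_1=1$. Fix $q$ distinct points in $(0,1)$ and map them affinely to points $x_{R,\iota}$ in each dyadic interval $R$. Let $\Pi_j$ be piecewise interpolation of degree less than $q$ on $\mathcal R_j$, with Lagrange basis $b_{R,\iota}$, and put $\Pi_{-1}=0$. Since $\Pi_j\Pi_{j-1}=\Pi_{j-1}$,

$$
(\Pi_j-\Pi_{j-1})f=\sum_{R\in\mathcal R_j}\sum_\iota\lambda_{R,\iota}(f)\,b_{R,\iota},\qquad \lambda_{R,\iota}(f)=(f-\Pi_{j-1}f)(x_{R,\iota}).
$$

By the Bramble–Hilbert lemma for real orders [11] and Sobolev embedding, the uniform interpolation error on an interval $I$ is at most $C|I|^{r-1/2}|f|_{H^r(I)}$. The squared seminorms over disjoint intervals sum to at most $|f|^2_{H^r(0,1)}$. Hence the map $f\mapsto(\lambda_{R,\iota}(f))_{R\in\mathcal R_j,\iota}$ from $H^r$ to $\ell_2$ has norm at most $C2^{-j(r-1/2)}$. For $j=0$ this is Sobolev embedding itself.

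Norms of Hilbert space operators multiply under tensor products. Tensorizing $d_1$ of these maps with the identity of $\mathcal H_2$ gives the estimate in (3.1). The supremum bound follows because the boxes of one level are disjoint. The series therefore converges absolutely and uniformly. Its partial sums over $\max_i j_i\le J$ are tensor product interpolants of the continuous function $g$, so its limit is $g$. ∎

Put $L_1=\lceil sL/(r-1/2)\rceil$ and $L_2=\lceil sL\rceil$. Set $\widehat Q_0=0$, and $\widehat Q_n=Q_n$ if the inner rules are deterministic. Otherwise, let $\widehat Q_nf$ be the median of $2c_0L+1$ independent copies of $Q_nf$. These copies of the rules are drawn once and then reused.

By Markov's inequality, the error of one copy exceeds four times the bound in (II) with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-c_0L/4}$. There are only $M^{O(1)}$ triples $(R,\iota,n)$ with $|R|\ge2^{-L_1}$ and $0\le n\le M$. For a sufficiently large integer $c_0$, the estimate

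$$
|\mathcal I_2\varphi_{R,\iota}-\widehat Q_n\varphi_{R,\iota}|\lessapprox(1+n)^{-s}\|\varphi_{R,\iota}\|_{\mathcal H_2}\tag{3.2}
$$

thus holds for all of them at once, outside an event of probability at most $M^{-s(1+\beta_+)}$. In particular, it remains valid when $n$ is chosen adaptively.

Let $\pi$ be a probability measure on $\Omega_1$ and let $m\in\mathbb N\cup\{\infty\}$. If $m<\infty$, we require that $\pi$ is carried by at most $m$ points. We define

$$
w_R=\max\{|R|,\pi(R),1/m\},\qquad n_R=\lfloor Mw_R\rfloor,
$$

$$
h_{\pi,m}=\sum_{|\mathbf j|\le L_1}\ \sum_{R\in\mathcal R_{\mathbf j}:\ \pi(R)>0}\ \sum_\iota\widehat Q_{n_R}(\varphi_{R,\iota})\,b_{R,\iota}.
$$

For Lebesgue measure and $m=\infty$ we have $n_R=\lfloor2^{L-|\mathbf j|}\rfloor$, which is the usual sparse tensor product of interpolation and quadrature.

**Lemma 3.2** (Approximation for an arbitrary measure). *Fix $p\in[2,\infty)$ and put $\sigma_p=r-1/2+1/p$. If (3.2) holds, then, uniformly in $\pi$ and $m$,*

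$$
\|g-h_{\pi,m}\|_{L_p(\pi)}\lessapprox\varepsilon_p(m):=M^{-s}\min\{m,M\}^{(s-\sigma_p)_+}.
$$

*Proof.* By Lemma 3.1, the levels $|\mathbf j|>L_1$ contribute $\lessapprox M^{-s}$. Fix one of the $O(L^{d_1})$ other levels, and let $e_{R,\iota}$ be the errors of its coefficients. The boxes are disjoint and $p\ge2$, so the $L_p(\pi)$ error of this level is at most

$$
C\Big(\sum_{R,\iota}\pi(R)^{2/p}e_{R,\iota}^2\Big)^{1/2}
\lessapprox\max_{R:\,\pi(R)>0}\pi(R)^{1/p}|R|^{r-1/2}(1+n_R)^{-s}
\le\sup_{1/m\le w\le1}w^{\sigma_p}\max\{1,Mw\}^{-s}.
$$

Here we used (3.1), (3.2) and the definition of $w_R$. The last function of $w$ increases for $w\le1/M$ and equals $M^{-s}w^{\sigma_p-s}$ for $w\ge1/M$. Its supremum is $\varepsilon_p(m)$. ∎

Next we locate the region where $g$ is close to the singular set. Let $\omega$ be a finite measure, carried by at most $m$ points if $m<\infty$. Put $J=\lceil\log_2(1/\varepsilon_2(m))\rceil\le L_2$ and $E_0=\Omega_1$. For $j=0,\dots,J$, compute

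$$
h_j=h_{\omega(\cdot\mid E_j),\,m},\qquad
E_{j+1}=\begin{cases}\{z\in E_j:\rho(z,h_j(z))\le2^{-j}\},&j<J,\\ \emptyset,&j=J,\end{cases}
$$

with $h_j=0$ if $\omega(E_j)=0$. The *strata* $S_j=E_j\setminus E_{j+1}$ partition $\Omega_1$. The *surrogate* of $(\omega,m)$ is

$$
\Phi(z)=F^j(z,h_j(z))\qquad(z\in S_j).
$$

A *$k$-thinning* of $\omega$ is obtained as follows. From each stratum of positive mass, draw $k$ independent points with law $\omega(\cdot\mid S_j)$ and give each the weight $\omega(S_j)/k$. The resulting measure has expectation $\omega$, the same total mass as $\omega$, and at most $(L_2+1)k$ atoms.

Now start with $\nu_0=\nu$ and $m_0=\infty$, and put $k_\ell=2^{L-\ell}$. For $\ell=0,\dots,L$, let $\Phi_\ell$ be the surrogate of $(\nu_\ell,m_\ell)$. For $\ell<L$, let $\nu_{\ell+1}$ be a $k_\ell$-thinning of $\nu_\ell$ and put $m_{\ell+1}=(L_2+1)k_\ell$. Finally set $\nu_{L+1}=0$. The two rules are

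$$
Q_L^{\rm det}(\varphi)=\int\Phi_0\,d\nu,\qquad
Q_L^{\rm ran}(\varphi)=\sum_{\ell=0}^L\int\Phi_\ell\,d(\nu_\ell-\nu_{\ell+1}),\tag{3.3}
$$

where the first is used with deterministic inner rules. Neither rule needs to know $\kappa$ or $K$. We begin by counting their nodes.

**Theorem 3.3** (Size of adaptive sparse tensor product quadrature). *The rule $Q_L^{\rm det}$ uses $O(2^LL^{d_1+1})$ values of $\varphi$. Every realization of $Q^{\rm ran}_L$ uses $O(2^LL^{d_1+3})$ values.*

*Proof.* On each level $\mathbf j$, at most $m$ boxes have positive mass, so the $w_R$ of these boxes sum to at most $3$. Hence $h_{\pi,m}$ needs $O(ML^{d_1})$ values, with a further factor $O(L)$ if medians are used. A surrogate uses $O(L)$ such approximations, and $Q_L^{\rm ran}$ uses $L+1$ surrogates. ∎

For the error analysis we introduce

$$
f(z)=F^{L_2}(z,g(z)),\qquad \mathcal K(\omega)=\sum_{i=0}^{L_2}2^{i\kappa}\,\omega(\rho_g\le2^{-i}).
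$$

The functional $\mathcal K$ is linear in $\omega$ and satisfies $\mathcal K(\omega)\ge\omega(\Omega_1)$. The $h_j$ are accurate only in the mean, so points can be assigned to the wrong stratum. The next lemma shows that the sets $E_j$ are nevertheless as small as the margin condition suggests.

**Lemma 3.4** (Mass of the strata). *If (3.2) holds, there is a number $1\le\Lambda\lessapprox1$ such that*

$$
\omega(E_j)\le W_j:=\Lambda\,\mathcal K(\omega)\,2^{-j\kappa}\qquad(0\le j\le J).
$$

*Proof.* Write $\varepsilon=\varepsilon_2(m)$. Lemma 3.2 bounds the $L_2(\omega(\cdot\mid E_j))$ norm of $g-h_j$ by $\Lambda_0\varepsilon$, where $1\le\Lambda_0\lessapprox1$. Since $\rho$ is 1-Lipschitz,

$$
E_{j+1}\subset\{\rho_g\le2^{1-j}\}\cup\{z\in E_j:|g-h_j|>2^{-j}\}.
$$

Put $y_j=2^{j\kappa}\omega(E_j)$. Then $y_0\le\mathcal K(\omega)$, and Chebyshev's inequality gives

$$
y_{j+1}\le4^\kappa\mathcal K(\omega)+2^\kappa(\Lambda_0\varepsilon2^j)^2y_j.
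$$

As long as the coefficient of $y_j$ is at most $1/2$, induction yields $y_{j+1}\le2\cdot4^\kappa\mathcal K(\omega)$. Since $\varepsilon2^j<1$ for $j<J$, at most $\log_2\Lambda_0+(\kappa+3)/2$ steps remain. In each of them $y_{j+1}\le2^\kappa y_j$, because the sets are nested. Thus $y_j\le C\Lambda_0^\kappa\mathcal K(\omega)$. ∎

**Lemma 3.5** (Error of one thinning step). *Assume (3.2). Let $\omega'$ be a $k$-thinning of $\omega$, or let $\omega'=0$ and $k=1$. Then, with $\varepsilon_p=\varepsilon_p(m)$ and the expectation taken over the thinning,*

$$
\mathbb E\Big|\int(f-\Phi)\,d(\omega-\omega')\Big|\lessapprox\mathcal K(\omega)\big(\varepsilon_2^{\,a}k^{-1/2}+D\big),
$$

*where*

$$
D=\begin{cases}0,&\beta\le0,\\ \varepsilon_2^{\,\alpha}k^{-\tau}\ \text{ with }\tau=\min\{\tfrac12,\alpha(\tfrac1\kappa-\tfrac12)\},&\beta>0,\ \kappa<2,\\ \varepsilon_\kappa^{\,\alpha},&\beta>0,\ \kappa\ge2.\end{cases}
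$$

*Proof.* Strata of mass zero can be ignored. If $v$ vanishes outside $S_j$, then

$$
\mathbb E\Big|\int v\,d(\omega-\omega')\Big|\le2[v],\qquad [v]:=\min\big\{\|v\|_{L_1(\omega)},\ (W_j/k)^{1/2}\|v\|_{L_2(\omega)}\big\}.
$$

For a thinning, the two bounds follow from the triangle inequality and from the variance of a sample mean. For $\omega'=0$, the second follows from the Cauchy–Schwarz inequality.

On $S_j$ we have

$$
f-\Phi=\big(F^j(\cdot,g)-F^j(\cdot,h_j)\big)+\sum_{j<i\le L_2}F_i(\cdot,g).
$$

There are $O(L^2)$ terms over all strata, so it suffices to bound $[v]$ for each of them.

*Regular terms.* Let $v=\mathbf 1_{S_j}(F^j(\cdot,g)-F^j(\cdot,h_j))$. The Lipschitz constant of $F^j$ is $\lessapprox\max\{1,2^{j(\beta+1)}\}$. Lemmas 3.2 and 3.4 give $\|\mathbf 1_{E_j}(g-h_j)\|_{L_2(\omega)}\lessapprox W_j^{1/2}\varepsilon_2$. Since $2^j\le2/\varepsilon_2$,

$$
[v]\lessapprox\mathcal K(\omega)k^{-1/2}\varepsilon_2\max\{2^{-j\kappa},2^{j(1-\alpha)}\}
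\le\mathcal K(\omega)k^{-1/2}\varepsilon_2\,2^{j(1-a)}
\le2\mathcal K(\omega)k^{-1/2}\varepsilon_2^{\,a}.
$$

*Singular terms.* Let $v=\mathbf 1_{S_j}F_i(\cdot,g)$ with $i>j$. Then $|v|\le B2^{i\beta}\mathbf 1_A$ for $A=S_j\cap\{\rho_g\le2^{-i}\}$. Put $x=\omega(A)/W_j$, which we may assume to be positive. Then

$$
[v]\lessapprox\mathcal K(\omega)\,2^{-j\alpha}\,2^{(i-j)\beta}\,x\min\{1,(xk)^{-1/2}\}.\tag{3.4}
$$

For each fixed $p\ge2$, the number $x$ satisfies

$$
x\le2^{-(i-j)\kappa}\le1,\qquad 2^{-j}x^{1/p}\lessapprox\varepsilon_p.\tag{3.5}
$$

The first bound follows from the definition of $\mathcal K$. For the second, let $j<J$. On $A$ we have $\rho(\cdot,h_j)>2^{-j}$ and $\rho_g\le2^{-j-1}$, so $|g-h_j|>2^{-j-1}$. Markov's inequality and Lemma 3.2 give $x\le\omega(A)/\omega(E_j)\lessapprox(2^j\varepsilon_p)^p$. For $j=J$ we use $2^{-J}\le\varepsilon_2\le\varepsilon_p$ and $x\le1$ instead.

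If $\beta\le0$, the right-hand side of (3.4) is at most

$$
\mathcal K(\omega)2^{-j\alpha}x^{1/2}k^{-1/2}\le\mathcal K(\omega)(2^{-j}x^{1/2})^ak^{-1/2}\lessapprox\mathcal K(\omega)\varepsilon_2^{\,a}k^{-1/2}.
$$

If $\beta>0$, the first bound in (3.5) gives $2^{(i-j)\beta}\le x^{-\beta/\kappa}$, and hence

$$
[v]\lessapprox\mathcal K(\omega)\,(2^{-j}x^{1/\kappa})^\alpha\min\{1,(xk)^{-1/2}\}.
$$

For $\kappa\ge2$ we apply (3.5) with $p=\kappa$. For $\kappa<2$ we bound the minimum by $(xk)^{-\tau}$ and obtain

$$
[v]\lessapprox\mathcal K(\omega)(2^{-j}x^{1/2})^\alpha\,x^{\alpha(1/\kappa-1/2)-\tau}\,k^{-\tau}\lessapprox\mathcal K(\omega)\varepsilon_2^{\,\alpha}k^{-\tau}.\qquad∎
$$

We can now prove the main result.

**Theorem 3.6** (Error bound for adaptive sparse tensor product quadrature). *Under (I)–(IV), with the exponents (1.2),*

$$
|\mathcal I(\varphi)-Q_L^{\rm det}(\varphi)|\lessapprox K2^{-L\gamma^{\rm det}},\qquad
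\mathbb E|\mathcal I(\varphi)-Q_L^{\rm ran}(\varphi)|\lessapprox K2^{-L\gamma^{\rm ran}}.
$$

*Both bounds remain true in expectation if $\nu$ is random, is independent of the random numbers used by the rule, and satisfies (IV) only in expectation.*

*Proof.* By (III) and (IV),

$$
\Big|\mathcal I(\varphi)-\int f\,d\nu\Big|\le B\sum_{i>L_2}2^{i\beta}\nu(\rho_g\le2^{-i})\le CKM^{-\alpha s},\qquad \mathcal K(\nu)\le(L_2+1)K.\tag{3.6}
$$

These estimates are linear in $\nu$, so they hold in expectation for random $\nu$. It remains to show, for a fixed $\nu$, that each rule approximates $\int f\,d\nu$ with error $\lessapprox\mathcal K(\nu)M^{-\gamma}$ for its exponent $\gamma$. We will use that, for every $m$ and for $\kappa\ge2$,

$$
\varepsilon_\kappa(m)^\alpha\le M^{-\alpha\min\{s,\sigma_\kappa\}}=M^{-\min\{\alpha s,\gamma_0\}}.\tag{3.7}
$$

For $Q_L^{\rm det}$, apply Lemma 3.5 with $\omega=\nu$, $m=\infty$ and $\omega'=0$. Here $\varepsilon_2=M^{-\min\{r,s\}}$ and $\varepsilon_2^\alpha\le\varepsilon_2^a$. Together with (3.7), this proves the claim.

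For $Q_L^{\rm ran}$, consider first the event that (3.2) fails. Thinning preserves mass, and $|f|$ and all $|\Phi_\ell|$ are $\lessapprox M^{s\beta_+}$. This event therefore contributes $\lessapprox\mathcal K(\nu)M^{-s}$ to the expected error.

Now condition on inner rules that satisfy (3.2). By telescoping,

$$
\int f\,d\nu-Q_L^{\rm ran}(\varphi)=\sum_{\ell=0}^L\int(f-\Phi_\ell)\,d(\nu_\ell-\nu_{\ell+1}).
$$

We apply Lemma 3.5 to the $\ell$-th term, conditionally on $\nu_\ell$. The last term is covered because $k_L=1$. Since $\mathcal K$ is linear and thinning is unbiased, $\mathbb E\,\mathcal K(\nu_\ell)=\mathcal K(\nu)$.

Moreover, $\min\{m_\ell,M\}\lessapprox k_\ell$ and $1\le k_\ell\le M$. For fixed $b>0$ and $\tau'\ge0$ it follows that

$$
\varepsilon_2(m_\ell)^b\,k_\ell^{-\tau'}\lessapprox M^{-bs}k_\ell^{\,b(s-r)_+-\tau'}\le M^{-\min\{bs,\ br+\tau'\}}.
$$

The choice $(b,\tau')=(a,1/2)$ gives the exponent $\min\{as,ar+1/2\}$. The choice $(b,\tau')=(\alpha,\tau)$ gives $\min\{\alpha s,\alpha r+1/2,\gamma_0\}$. These two exponents and the one in (3.7) are at least $\gamma^{\rm ran}$. Summing over $\ell$ completes the proof. ∎

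Choosing the largest level that Theorem 3.3 allows for a given budget, we obtain the error in terms of the cost.

**Corollary 3.7.** *With at most $N$ values of $\varphi$, the rules (3.3) have errors $O(KN^{-\gamma^{\rm det}}\log^cN)$ and $O(KN^{-\gamma^{\rm ran}}\log^cN)$, respectively, uniformly in $\nu$.*

We next show that these exponents cannot be improved. An algorithm may choose its nodes adaptively and process the values in any way. A randomized algorithm is a random choice among deterministic ones, and its error is the worst-case mean absolute error.

**Theorem 3.8** (Optimality of the exponents). *Let $\mathcal H_2=H^{r_2}_{\rm mix}([0,1]^{d_2})$ with Lebesgue measure $\mu$. Let $r_1,r_2>1/2$, $\kappa\ge0$, $\beta<\kappa$ and $F=f_\beta$. There are constants $B,K,c$ and a probability measure $\nu$ with bounded density such that the following holds for all large $N$. On the nonnegative $\varphi$ that satisfy (I) and (IV), every algorithm using at most $N$ values has error at least $N^{-\gamma}\log^{-c}N$, where*

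* *$\gamma=\gamma^{\rm det}$ with $s_2=r_2$ for deterministic algorithms,*
* *$\gamma=\gamma^{\rm ran}$ with $s_2=r_2+1/2$ for randomized algorithms.*

*For $\kappa=0$ one may take $\nu$ to be Lebesgue measure.*

*Proof.* Our test functions depend only on the first coordinates of $z$ and $u$, so let $d_1=d_2=1$. Put $n=4N$ and $\vartheta=(\log n)^{-2r_1-1}$. In this proof, $\gtrapprox$ hides constants and powers of $\log n$.

Fix a smooth function $0\le b\le1$ with compact support in $(0,1)$ that equals $1$ on $[1/3,2/3]$. Let $b_I$ be its rescaling to an interval $I\subset[0,1]$. Then

$$
\|b_I\|_{H^r}\le C|I|^{1/2-r},\qquad\Big\|\sum_{I'} b_{I'}\Big\|_{H^r}\le C(n/|I|)^r,\tag{3.8}
$$

where the sum runs over any subfamily of the $n$ equal parts of $I$. These bounds follow by differentiation for integer $r\ge0$, and by interpolation for all other $r$.

Let $T_j=[1/(j+1),1/j]$ for $j\ge1$, and let $I_j$ be the middle third of $T_j$. Put

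$$
g_0=\sum_{j\ge1}2^{-j}b_{T_j},\qquad d\nu=c_\nu\sum_{j\ge1}2^{-j\kappa}\mathbf 1_{I_j}\,dz,
$$

where $c_\nu$ normalizes $\nu$. Then $g_0\in H^{r_1}$ by (3.8), $g_0=2^{-j}$ on $I_j$, and $\nu(g_0\le\eta)\le c_\nu\eta^\kappa$.

We perturb $\varphi_0(z,u)=g_0(z)$ on a single strip $I_j\times[0,1]$ with $j=O(\log n)$. Thus $|I_j|\ge c(\log n)^{-2}$. By (3.8) and the choice of $\vartheta$, every perturbation below has norm at most $1$ for large $n$. Nonnegative perturbations preserve (IV). For $\kappa=0$, condition (IV) is void and only the density on $I_j$ matters, so Lebesgue measure serves equally well.

Write $\delta=2^{-j}$. On $[\delta,2\delta]$ the derivative of $f_\beta$ has constant sign and modulus $\asymp\delta^{-\beta-1}$. Given an amplitude $A\le1/2$, choose $j=1$ if $\alpha\ge1$, and choose $j$ with $\delta\in[A,2A)$ otherwise. If $g$ is raised on $I_j$ by $Ae(z)$ with $0\le e\le1$, then $\mathcal I$ changes by an amount of modulus

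$$
\asymp\delta^{\alpha-1}A\int e\,dz\asymp A^a\int e\,dz.\tag{3.9}
$$

We also use a standard observation. Suppose that $n$ admissible perturbations have disjoint supports and that each changes $\mathcal I$ by at least $\Delta$. When an algorithm runs on $\varphi_0$, it misses one of these supports with probability at least $3/4$. On that event it returns the same value for $\varphi_0$ and for the perturbed function. Its error is therefore at least $3\Delta/8$.

Let $U_1,\dots,U_n$ be the equal parts of $[0,1]$, and let $Z_1,\dots,Z_n$ be those of $I_j$.

*The inner exponent.* Take $A=\vartheta n^{-r_2-1/2}$ and the perturbations $nA\,b_{I_j}(z)b_{U_i}(u)$. By (3.9) and the observation, the randomized error is $\gtrapprox n^{-a(r_2+1/2)}$.

For a deterministic algorithm take $A=\vartheta n^{-r_2}$ and the perturbation $A\,b_{I_j}(z)\sum_i b_{U_i}(u)$. The sum runs over the at least $3n/4$ intervals whose interior is not sampled in the run on $\varphi_0$. The output does not change, so the error is $\gtrapprox n^{-ar_2}$.

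*The outer exponent.* Take $A=\vartheta n^{-r_1}$ and $\varphi_\xi=\varphi_0+A\sum_i\xi_ib_{Z_i}(z)$ with $\xi\in\{0,1\}^n$. Both $g_0$ and the density of $\nu$ are constant on $I_j$, so

$$
\mathcal I(\varphi_\xi)=\mathcal I(\varphi_0)+\Delta\sum_i\xi_i,\qquad|\Delta|\gtrapprox A^a/n.
$$

Each evaluation reveals at most one $\xi_i$. A deterministic algorithm therefore has error at least $3n|\Delta|/8\gtrapprox n^{-ar_1}$.

For a randomized algorithm, let the $\xi_i$ be independent fair coins. Given its random choices and the revealed coins, at least $3n/4$ coins remain independent and fair. Their sum has mean distance at least $c\sqrt n$ from every constant. The error is thus at least $c|\Delta|\sqrt n\gtrapprox n^{-ar_1-1/2}$.

*The exponent $\gamma_0$.* If $\beta\le0$, then $\gamma_0\ge a(r_1-1/2)+1\ge ar_1+1/2$, and nothing remains to be shown. Let $\beta>0$. Choose $j$ with $\delta\asymp\vartheta n^{1/2-r_1}$, put $\delta'=\delta n^{-1/\kappa}$, and use the perturbations $-(\delta-\delta')b_{Z_i}(z)$.

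The perturbed $g$ is at least $\delta'$ on $Z_i$, and $\nu(Z_i)=c_\nu|I_j|\,\delta'^{\,\kappa}$. Hence $\varphi\ge0$ and $\nu(g\le\eta)\le2c_\nu\eta^\kappa$ for all $\eta>0$. On the middle third of $Z_i$ we have $g=\delta'$, so $\mathcal I$ increases by at least

$$
\tfrac13\nu(Z_i)\big(\delta'^{\,-\beta}-\delta^{-\beta}\big)\gtrapprox\delta'^{\,\alpha}\gtrapprox n^{-\gamma_0}.
$$

The observation gives this lower bound for both classes of algorithms. ∎

**Remark 3.9.** For Hölder links, Theorem 3.8 shows that the deterministic order stated in [13] needs a further hypothesis when $\alpha<1$. Take $r_1=1$, $r_2=2$ and $F(t)=|t|^{3/4}$, smoothly cut off for large $|t|$. Then $F\in H^1$ and the stated order is $1$, but no deterministic algorithm exceeds $3/4$. The proof in [13] pairs the norm of an outer difference on $H^{r_1}_{\rm mix}$ with a pointwise bound for the inner difference.

For $r_1\ge1$, our randomized rule always reaches at least the stated order. Indeed, every $F\in H^{r_1}_{\rm mix}$ is Hölder with exponent $1-1/(2r_1)$. We may thus assume $\alpha\ge1-1/(2r_1)$, which gives $\alpha r_1+1/2\ge r_1$.

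Finally, we show that a rule with predetermined nodes cannot reach (1.2) in general.

**Theorem 3.10** (Necessity of adaptive nodes). *Let $d_1=2$ and $r_2\ge r_1\ge3/2$, let $\mathcal H_2$ be as in Theorem 3.8, let $\nu$ be Lebesgue measure, and let $F=\log t$ and $\kappa=1$. For suitable $B$ and $K$, every algorithm whose $N$ nodes are chosen independently of $\varphi$, possibly at random, has error at least $cN^{-(r_1-1/2)}$. The optimal order for this class is $r_1+1/2$.*

*Proof.* Divide $\Omega_1$ into $n^2$ equal squares, where $n=\lceil\sqrt{2N}\rceil$. One of them, with center $y$, has no node above its interior with probability at least $1/2$. Let $b_y$ be the tensor product bump on this square, put $\delta=n^{1-2r_1}$, and consider

$$
\varphi=|z-y|^2+\delta,\qquad\varphi'=\varphi+\delta b_y(z).
$$

By (3.8) both have bounded norm, and both satisfy $\nu(g\le\eta)\le4\eta$. Since $\sqrt\delta\le1/n$, we have $b_y=1$ and $\varphi'/\varphi\ge3/2$ on the disc $|z-y|\le\sqrt\delta/6$. Hence $\mathcal I(\varphi')-\mathcal I(\varphi)\ge c\delta$, while the two outputs agree with probability at least $1/2$. The last assertion follows from Corollary 3.7. Its order cannot be exceeded, by the outer construction in the proof of Theorem 3.8 applied to the constant $g_0=1/2$. ∎

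## 4. Discrete Choice Models and Estimation

Consider a model with alternatives $y=1,\dots,Y$ and choice probabilities

$$
P_y(z\mid\theta)=\int_{\Omega_2}\varphi_y(z,u\mid\theta)\,d\mu(u),
$$

such as Mixed Logit. Let $(z_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed observations. The $z_i$ have an arbitrary law $\nu_Z$ on $\Omega_1$, and $p_y(z)$ denotes the true conditional probability of choosing $y$. The sample log-likelihood is

$$
G_n(\theta)=\frac1n\sum_{i=1}^n\log P_{y_i}(z_i\mid\theta)=\sum_{y=1}^Y\int\log P_y(z\mid\theta)\,d\hat\nu_y(z),\qquad\hat\nu_y=\frac1n\sum_{i:\,y_i=y}\delta_{z_i}.
$$

Since the outer measure in Section 3 is arbitrary, we can apply $Q_L^{\rm ran}$ directly to each $\hat\nu_y$. Let $\widehat G_n(\theta)$ be the sum of the results.

**Corollary 4.1** (Likelihood without a lower bound on the probabilities). *Fix $\theta$ and assume (I) for each $\varphi_y$, as well as (II). Suppose that $p_y\le C_0P_y(\cdot\mid\theta)^\kappa$ for all $y$ and some $\kappa\in(0,1]$. With $N$ evaluations,*

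$$
\mathbb E|G_n(\theta)-\widehat G_n(\theta)|=O\big(C_0N^{-\min\{\kappa r_1+1/2,\ \kappa s_2\}}\log^cN\big),
$$

*uniformly in $n$ and $\nu_Z$. At the true parameter of a correctly specified model, the hypothesis holds with $\kappa=C_0=1$.*

*Proof.* We have $\mathbb E\,\hat\nu_y(P_y\le\eta)=\int_{\{P_y\le\eta\}}p_y\,d\nu_Z\le C_0\eta^\kappa$. Apply Theorems 3.3 and 3.6 with $\beta=0$. ∎

For $\kappa=1$ and $r_1=r_2=r$, the quadrature error thus falls below the statistical error $n^{-1/2}$ after $n^{1/(2r+1)}$ evaluations, up to logarithms. This is far fewer than one evaluation per observation.

The GMM link $w(z)/t$ with bounded $w$ has $\beta=1$. Table 1 collects the resulting orders.

| Link | Margin exponent | Deterministic | Randomized |
|---|---|---|---|
| $\alpha$-Hölder, $\alpha\le1$ | none needed | $\alpha r$ | $\alpha(r+\frac12)$ |
| $\log t$ | $0<\kappa\le1$ | $\kappa r$ | $\kappa(r+\frac12)$ |
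| $\log t$ | $\kappa\ge1$ | $r$ | $r+\frac12$ |
| $1/t$ | $1<\kappa\le2$ | $(\kappa-1)r$ | $(\kappa-1)(r-\frac12+\frac1\kappa)$ |
| $1/t$ | $\kappa\ge2$ | $r$ | $\min\{r+\frac12,\ (\kappa-1)(r-\frac12+\frac1\kappa)\}$ |

*Table 1. Optimal orders of convergence for $r_1=r_2=r$, by Corollary 3.7 and Theorem 3.8.*

**Remark 4.2.** If $\nu$ has $n$ atoms, all masses and integrals in (3.3) are finite sums, and each atom lies in one box per level. Given the inner rules, the whole computation then takes $\lessapprox n+N$ operations, counting an evaluation of $\varphi$, $F^j$ or $\rho$ as one operation. For a general $\nu$, integrating the known surrogate needs no values of $\varphi$, but its arithmetic cost is not bounded by $N$.

## 5. Concluding remarks

We have determined the optimal order of nested integration under mixed regularity for Hölder links, logarithms and poles. Up to logarithmic factors, it is attained by a sparse tensor product rule that adapts to the outer measure and to the position of the singularity. In particular, small choice probabilities do not reduce the order for a correctly specified likelihood.

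We have not determined the exact powers of the logarithm, and we report no numerical experiments. The analysis needs $r_1>1/2$, so it does not include integrands that are merely square integrable in $z$. The bounds hold for each parameter $\theta$ separately, and carrying them over to the maximizer would require a version that is uniform in $\theta$.
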